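# The Cost of a Single Variate in Transformed Density Rejection with Inflection Points

Claude

*Autonomous unpublished manuscript*

**Abstract** Transformed density rejection applies whenever the domain can be divided into intervals on which the transformed density $T_c\circ f$ has at most one inflection point. Its set-up is expensive if the density changes after every draw. We determine how many density evaluations any exact method then needs, for positive densities that are monotone on each interval. For $c=-1/2$ we do so for every individual density, up to a constant factor and a constant per interval. One algorithm comes within a constant factor of this optimum on all these densities, apart from an unavoidable doubly logarithmic term. If $T_{-1/2}\circ f$ is convex on each interval, plain adaptive rejection sampling suffices and that term disappears. We also find the asymptotically exact worst case for nonincreasing densities on $[0,1]$ whose maximum is at most $B$ times their integral. It is an explicit multiple of $\log B/\log\log B$ for every $c\ne-1$, and $\log_2\log B$ for $c=-1$.

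**Key words:** random variate generation, transformed density rejection, adaptive rejection sampling, lower bound, instance optimality

## 1 Introduction

A black-box generator learns about its density $f$ by evaluating it. Usually it first builds a hat $h\ge f$. It then draws candidates $X$ with density proportional to $h$ and accepts each with probability $f(X)/h(X)$. For a large sample the cost of building the hat is negligible. In Gibbs sampling, however, each density is used only once, and all evaluations count alike.

Gilks and Wild [7] designed adaptive rejection sampling (ARS) for this situation. They bound a concave log-density by tangents and add each rejected candidate to the construction points. Hörmann [9] replaced the logarithm by a family of transformations $T_c$. Evans and Swartz [6] used secants as hats where the transformed density is convex. Botts, Hörmann and Leydold [3] showed that it suffices to know a partition with at most one inflection point per interval. Hörmann and Leydold [10] then removed the second derivative from the input. They name the slow set-up as a drawback of their algorithm Tinflex-2. For changing parameters they suggest a coarser hat, or an adaptive version that splits at the so-called arc-mean. This leaves open how much can be saved, by these or by any other means.

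The closest lower bounds known to us are due to Chewi, Gerber, Lu, Le Gouic and Rigollet. For a strongly log-concave density with known mode, the optimal number of evaluations is doubly logarithmic in the condition number [4]. On $\{1,\dots,N\}$, a deterministic construction of a hat with rejection constant 2 takes $\Theta(\log N)$ evaluations for monotone distributions and $\Theta(\log\log N)$ for monotone log-concave ones [5]. Achddou et al. [1] bound the rejection rate for Hölder densities. All of these are worst-case orders of magnitude, and none treats convex transformed densities.

We prove a lower bound for each individual density, valid for all exact methods and even with derivatives of all orders. It counts the disjoint intervals on which the area below the secant reaches the total area below $f$. For $c=-1/2$, the value that gave the faster generator in [10], this bound is essentially attained. If the transformed density is convex on each interval, plain ARS needs at most 50 times as many evaluations as the best exact generator *for that density*, plus a constant per interval. If inflection points are present and $f$ is monotone on each interval, an analogous statement holds after a doubly logarithmic search. For monotone densities on a bounded interval we also find the worst case for every $c$, with its leading constant. The value $c=-1$ turns out to be exponentially cheaper than all others.

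Some of the ideas have precedents. Dyadic construction points, binary search over scales, and the nearly uniform test densities of Lemma 3 appear in [4, 5]. The comparison with the best algorithm for each function is modelled on the analysis of Piyavskii's method for Lipschitz optimization by Hansen, Jaumard and Lu [8]. See also Bachoc, Cesari and Gerchinovitz [2], who obtain lower bounds from local perturbations.

Section 2 states the conditions and results, and Section 3 proves the lower bounds. Section 4 constructs the hats, and Section 5 assembles the algorithms. Section 6 treats the Generalized Hyperbolic distribution and two further examples.

## 2 Conditions and Main Results

Let $T_c(y)$ be $y^c$ for $c>0$, $\log y$ for $c=0$, and $-y^c$ for $c<0$. We write $\tilde f=T_c\circ f$ and, for $c<0$, $g=f^c=-\tilde f$. Densities need not be normalized, and $A=\int f$ is unknown. The domain is divided into $m$ given closed intervals $I_1,\dots,I_m$. We use the following form of the conditions in [10].

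- **(A1)** $f$ is positive, continuous, integrable, and piecewise continuously differentiable with finite one-sided derivatives.
- **(A2)** Each bounded $I_i$ contains a point, possibly an endpoint, such that $\tilde f$ is convex on one side of it and concave on the other.
- **(A3)** On each unbounded $I_i$, $\tilde f$ is concave and monotone.

Let $\mathcal M$ be the class of such densities that are monotone on every $I_i$. This amounts to including the local extrema in the partition, as [10] does with the mode of the Generalized Hyperbolic distribution. For a bounded domain, let $\mathcal C$ be the class of densities satisfying (A1) for which $\tilde f$ is convex on every $I_i$. These need not be monotone.

A *generator for a class* $\mathcal F$ is a randomized algorithm that knows $c$ and the partition and may evaluate $f$ at adaptively chosen points. For every $f\in\mathcal F$ it must stop almost surely and return a variate with density exactly $f/A$. When $n$ variates are requested, they must be independent. Its *cost* on $f$ is the expected number of evaluations, including those of the set-up. Real arithmetic is exact and free.

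In our algorithms an evaluation returns $f(x)$ and the one-sided first derivatives. In the lower bounds it may return the whole germ of $f$ at $x$.

For $f\in\mathcal F$, let $Q^*(f)$ be the infimum of the cost on $f$ over all generators of one variate for $\mathcal F$. A competitor may thus be tailored to $f$, provided that it remains exact on the class.

For a bounded interval $J$ inside some $I_i$, let $\sigma_J$ be the secant of $\tilde f$ on $J$, transformed back by $T_c^{-1}$. Put $S(J)=\int_J\sigma_J$ and

$$K(f)=\text{the largest number of such intervals with disjoint interiors and } S(J)\ge A .$$

Let $B_i=|I_i|\max_{I_i}f\big/\int_{I_i}f$, where the factor $|I_i|$ is omitted if $I_i$ is unbounded, and put

$$L(f)=\sum_{i=1}^m\log\bigl(2+|\log B_i|\bigr).$$

Finally, $\mathcal M(B)$ consists of the nonincreasing $f\in\mathcal M$ on the single interval $[0,1]$ with $f(0)\le BA$.

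**Theorem 1** *Let $c=-1/2$. There is an absolute constant $C$ such that the following hold for one variate.*

*(a) In each of the classes $\mathcal M$ and $\mathcal C$, every density satisfies*
$$\tfrac12K(f)-1\le Q^*(f)\le C\,(K(f)+m).$$

*(b) On every $f\in\mathcal C$, ARS with secant hats, started from the given partition, costs at most*
$$25K(f)+27m\le 50\,Q^*(f)+77m .$$

*(c) On every $f\in\mathcal M$, Algorithm 1 below costs at most $C\,(Q^*(f)+L(f))$.*

*(d) The term $L(f)$ is needed. As $B\to\infty$, every generator for $\mathcal M(B)$ costs at least $(1-o(1))\log_2\log B$ on some $f\in\mathcal M(B)$ with $K(f)\le1$.*

Let $Q_c(B,n)$ be the infimum, over generators of $n$ variates for $\mathcal M(B)$, of their worst-case cost on that class. Define $\kappa$ by Table 1.

**Table 1** The constant $\kappa$

| | $c<-1$ | $-1<c<0$ | $c\ge0$ |
|---|---|---|---|
| $\kappa$ | $1+1/c$ | $1+c$ | $1$ |
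| Shape of $\tilde f$ in the lower bound | concave | convex | convex |

**Theorem 2** *Fix $c$ and let $B\to\infty$.*

*(a) If $c\ne-1$ and $1\le n=o(\log B)$, then*
$$Q_c(B,n)=(\kappa+o(1))\,\frac{\log B}{\log\bigl((\log B)/n\bigr)} .$$

*(b) If $1\le n=o(\log\log B)$, then $Q_{-1}(B,n)=(1+o(1))\log_2\log B$.*

**Remark 1** The lower bounds remain true for generators that are exact on a larger class, for example on all densities with (A1)–(A3). Their proofs use densities with kinks, which [10] also admits. Note that the class $\mathcal M(B)$ depends on $c$.

## 3 Lower Bounds

### 3.1 Mass Hidden between Evaluations

A generator has to inspect most intervals that could hide a large part of the mass.

**Lemma 1** *Let $J_1,\dots,J_N$ be disjoint closed intervals and let $f,f_1,\dots,f_N\in\mathcal F$. Suppose that $f_j=f$ outside $J_j$ and $\int_{J_j}f_j\ge\tau\int f$ for all $j$. Then every generator of $n$ variates for $\mathcal F$ costs at least*
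$$N\frac{n\tau}{1+n\tau}-n$$
*on $f$.*

*Proof* Let $E_j$ be the event that some output lies in $J_j$. Run the generator on $f$ and on $f_j$ with the same random numbers. The runs coincide unless a point of $J_j$ is evaluated. The run on $f$ therefore evaluates such a point with probability at least $P_{f_j}(E_j)-P_f(E_j)$.

A variate from $f_j$ misses $J_j$ with probability at most $1/(1+\tau)$. Hence
$$P_{f_j}(E_j)\ge1-(1+\tau)^{-n}\ge \frac{n\tau}{1+n\tau}.$$
Now sum over $j$ and use $\sum_jP_f(E_j)\le n$. □

**Lemma 2** *Let $c$ be arbitrary, let $f$ belong to $\mathcal M$ or $\mathcal C$, and let $J=[l,r]\subseteq I_i$. Replacing $f$ by $\max\{f,\sigma_J\}$ on $J$ gives a density in the same class.*

*Proof* Nothing changes if $\tilde f$ is concave on $J$. Otherwise $I_i$ is bounded. After a reflection, $\tilde f$ is convex on $I_i$ up to some $y>l$ and concave beyond it.

Let $d$ be $\tilde f$ minus its secant on $J$, so that $d(l)=d(r)=0$. If $d(x)<0$, then $d<0$ on $(l,x]$. For $x\le y$ this follows from convexity. For $x>y$, concavity and $d(r)=0$ first give $d<0$ on $[y,x]$, and convexity gives the rest.

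Thus $\{d<0\}$ is empty or an interval $(l,r')$. In the latter case the new transformed density is linear on $[l,r']$, and its slope can only jump upwards at $l$ and $r'$. So it is convex up to $\max\{y,r'\}$ and concave beyond. Replacing an arc by its chord also preserves monotonicity and convexity. □

Take $K(f)$ intervals as in the definition and shrink them slightly to make them disjoint. As $S$ is continuous in the endpoints, Lemmas 1 and 2 apply with $\tau$ arbitrarily close to 1. For every $c$, and in both classes, we obtain
$$Q^*(f)\ge\tfrac12K(f)-1. \tag{1}$$

### 3.2 The Worst Case

From now on we write $\Lambda=\log B$.

*Proof of the lower bound in Theorem 2(a)* Let $f=1/y$, where $y=x+1/B$. Then $A=\log(1+B)$, and $f\in\mathcal M(B)$ for $B\ge2$. For large $R$, consider the disjoint intervals
$$\eta\le y\le R\eta,\qquad \eta=(2R)^j/B,\qquad 0\le j<N=\lfloor\Lambda/\log(2R)\rfloor .$$
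We raise $f$ on one of them as described below. By scaling, the new area $W$ on that interval does not depend on $\eta$, so we compute it for $\eta=1$.

*Case $c\ge0$.* Here $\tilde f$ is convex and we use the secant. It is a weighted power mean of $1$ and $1/R$, and so it is at least the corresponding geometric mean. Thus $W\ge(R-1)(1-1/R)/\log R$.

*Case $-1<c<0$.* Again $\tilde f$ is convex and we use the secant. The linear interpolant of $g=y^{-c}$ is at most $1+R^{-\kappa}(y-1)$. This is at most 2 for $y\le1+R^\kappa$, so $W\ge2^{1/c}R^\kappa$.

*Case $c<-1$.* Put $\gamma=-c$. We replace the convex function $g=y^\gamma$ by the maximum of its tangents at $1$ and $R$. The first tangent is positive and at most $\gamma y$. The second is nonpositive for $y\le\kappa R$. Thus $W\ge\int_1^{\kappa R}(\gamma y)^{-1/\gamma}\,dy$.

In all cases there is a constant $c_1>0$, depending only on $c$, with
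$$W\ge c_1R^\kappa/\log R. \tag{2}$$
The modifications preserve monotonicity, the value $f(0)$, and the convexity or concavity of $\tilde f$. They increase the area, so they stay in $\mathcal M(B)$.

Put $\omega=\Lambda/n$, which tends to infinity, and choose $R^\kappa=\omega\log^2\omega$. Then $nW/A\to\infty$, $N=(\kappa+o(1))\Lambda/\log\omega$ and $n=o(N)$. Lemma 1 gives the claim. □

### 3.3 Unknown Scale

**Lemma 3** *Let $c<0$. As $B\to\infty$, every generator for $\mathcal M(B)$ costs at least $(1-o(1))\log_2\Lambda$ on some $f\in\mathcal M(B)$ with concave $\tilde f$.*

*Proof* Let $y_j=\Lambda^{-j}$, $N=\lfloor\log(B/2)/\log\Lambda\rfloor$ and $G(x)=1+\Gamma x^2$. For $1\le j\le N$ define
$$g_j(x)=\begin{cases}1,&x\le y_j/2,\\ 1+\Gamma y_j(2x-y_j),&y_j/2\le x\le y_j,\\ G(x),&x\ge y_j.\end{cases}$$
The middle piece is the tangent to $G$ at $y_j$. Hence $g_j$ is convex, and $f_j=g_j^{1/c}$ lies in $\mathcal M(B)$ because $y_j/2\ge1/B$. For sufficiently large $\Gamma$, a variate from $f_j$ lies in $H_j=(y_{j+1}/2,y_j/2]$ with probability at least $1-2/\Lambda$.

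Fix the random numbers of the generator. An evaluation at $x$ gives one common answer for all $j$ with $x<y_j/2$, and one for all $j$ with $x>y_j$. At most one index is left over. By induction on $q$, at most $2^{q+1}-1$ different outputs can be produced within $q$ evaluations.

The $H_j$ are disjoint. So for at most $2^{q+1}$ indices $j$ does the run on $f_j$ stop within $q$ evaluations with its first variate in $H_j$. Averaging over the random numbers gives
$$\frac1N\sum_jP_{f_j}(\text{more than $q$ evaluations})\ge1-\frac2\Lambda-\frac{2^{q+1}}N .$$
The choice $q=\lfloor\log_2(N/\log\Lambda)\rfloor$ completes the proof. □

This proves the lower bound in Theorem 2(b). It also proves Theorem 1(d), because $S(J)\le\int_Jf$ for concave $\tilde f$, and hence $K(f)\le1$.

## 4 Constructing the Hat

### 4.1 The Starting Partition

An affine map takes a bounded interval of monotonicity to $[0,1]$, with $f$ nonincreasing. We call the powers of 2 *dyadic* points. For $c<0$ put $v(x)=x/g(x)$. Since $g$ is nondecreasing,
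$$v(x')\le (x'/x)\,v(x)\qquad\text{for }0<x\le x'. \tag{3}$$
The next lemma replaces the search for the inflection point by a single bisection over scales.

**Lemma 4** *Let $c<0$, let $f\in\mathcal M$ be nonincreasing on the single interval $[0,1]$, and let $\varepsilon=2^{-k}$. With at most $\log_2(k+1)+3$ evaluations one finds a dyadic $p\in[\varepsilon,1]$ such that*
$$v(x)\le4\max\{v(l),v(r)\}\qquad(l\le x\le r) \tag{4}$$
*whenever $[l,r]\subseteq[\varepsilon,p]$ or $[l,r]\subseteq[p,1]$.*

*Proof* Let $w(x)=g(x)-xg'(x)$, using left derivatives. Then $v'=w/g^2$ and $w(0+)>0$. The function $w$ is nonincreasing where $g$ is convex and nondecreasing where $g$ is concave. Consider $U=\{w<0\}$.

- If $g$ is first concave and then convex, $U$ is empty or an interval containing 1.
- If $g$ is first convex and then concave, $U$ is empty or an interval, and in the latter case $g$ is convex on $[0,\inf U]$.

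We evaluate at 0 and 1. If $1\in U$, we use the test "$w(x)\ge0$". Otherwise we use the test "$g(x)\le2g(0)$". The chosen test holds on an initial segment of $(0,1]$. Bisection therefore finds a dyadic $p\in[\varepsilon,1]$ such that the test holds at $p$ unless $p=\varepsilon$, and fails at $2p$ unless $p=1$.

If $U$ is empty, $v$ is nondecreasing and (4) is clear. Otherwise let $z=\inf U$. Then $v$ is nondecreasing up to $z$, decreasing on $U$, and nondecreasing afterwards. It thus suffices to bound $v(z)$ when $l<z<r$. If $z\le2l$, then (3) gives $v(z)\le2v(l)$.

*Case $1\in U$.* If $[l,r]\subseteq[\varepsilon,p]$, then $w(p)\ge0$. This gives $z\ge p$, contrary to $z<r$. If $[l,r]\subseteq[p,1]$, then $2p\in U$ and so $z\le2l$.

*Case $1\notin U$.* Here $g$ is convex on $[0,z]$. If $[l,r]\subseteq[\varepsilon,p]$, then $v(z)\le r/g(0)\le2v(r)$. If $[l,r]\subseteq[p,1]$ and $z>2l$, then $g(2l)>2g(0)$, and convexity gives
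$$g(z)\ge\frac z{2l}\bigl(g(2l)-g(0)\bigr)\ge\frac z{4l}\,g(l).$$
Hence $v(z)\le4v(l)$. □

For $c=-1/2$ we can now cover part of the domain by a fixed hat of area $O(A)$. On the rest, a fixed multiple of any secant is a hat.

**Lemma 5** *Let $c=-1/2$ and $f\in\mathcal M$. With $O(L(f))$ evaluations one finds at most $2m$ bounded intervals $Z_j$ with disjoint interiors, each inside some $I_i$, and a hat $h_0$ on the rest of the domain, such that*
$$\int h_0\le2049A,\qquad f\le25\,\sigma_J\ \text{ on every interval }J\subseteq Z_j .$$
*For densities in $\mathcal M$, these properties follow from inequalities between the results of only $O(m)$ of the evaluations.*

*Proof* We treat each $I_i$ separately and write $A_i$ for the area below $f$ on it.

*Unbounded intervals.* We may take $I_i=[0,\infty)$. Then $g$ is convex and increases to infinity. Doubling and bisection on the integer $k$ find $p=2^k$ with $g(p)\le2g(0)<g(2p)$ in $O(\log(2+|k|))$ evaluations.

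Convexity gives $g(x)\ge g(0)x/(2p)$ for $x\ge2p$. So $f(0)\min\{1,(2p/x)^2\}$ is a hat, with area $4pf(0)$. Also $A_i\ge pf(p)\ge pf(0)/4$. Hence the hat has area at most $16A_i$, and $|k|\le|\log_2B_i|+2$.

*Bounded intervals.* We take $I_i=[0,1]$ with $f$ nonincreasing; the direction is read off from the endpoint values. Try $j=1,2,4,\dots$ until $f(2^{-j})\ge2^{-j}f(0)$. Since $A_i\le2^{-j}f(0)+f(2^{-j})$, failure implies $2^j<2B_i$. So the final $j$ is at most $2\log_2(2B_i)$.

Put $\varepsilon=4^{-j}$ and use the hat $f(0)$ on $[0,\varepsilon]$. Its area is at most $2^{-j}f(2^{-j})\le A_i$.

Now apply Lemma 4, and let $[l,r]$ be either of $[\varepsilon,p]$ and $[p,1]$. If $v(r)\le4v(l)$, put $u=r$. Otherwise bisection, which needs no monotonicity here, finds a dyadic $u\in(l,r]$ with
$$v(u/2)\le4v(l)<v(u).$$
In both cases $v(u)\le8v(l)$ by (3), so $v\le32v(l)$ on $[l,u]$ by (4). As $f=v^2/x^2$, the function $1024\,v(l)^2/x^2$ is a hat on $[l,u]$. Its area is at most $1024\,lf(l)\le1024A_i$.

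If $u<r$, we take $[u,r]$ as one of the $Z_j$. Let $x\in J=[l',r']\subseteq[u,r]$. By (4),
$$4v(l)<v(u)\le4\max\{v(l),v(r')\},$$
so $v(r')>v(l)$. A second use of (4) gives $v(x)\le4v(r')$. The linear interpolant of $g$ on $J$ is therefore, at the point $x$, at most
$$g(l')+\frac x{r'}\,g(r')\le5g(x).$$
This means $f\le25\sigma_J$.

Each search takes $O(\log(2+\log B_i))$ evaluations. The properties of the hats use only the data at the endpoints and the inequalities with which the searches end. These involve a bounded number of points per interval. □

### 4.2 Splitting at Rejected Points

Let $c=-1/2$, and let $\hat g$ be the linear interpolant of $g$ on $J=[l,r]$. Then $\sigma_J=\hat g^{-2}$ and
$$S(J)=\frac{r-l}{g(l)g(r)},\qquad \int_l^x\sigma_J=\frac{x-l}{g(l)\hat g(x)},\qquad\int_x^r\sigma_J=\frac{r-x}{\hat g(x)g(r)} .$$
Up to a factor 2, these are the triangle areas of the ratio-of-uniforms method, cf. [11]. It follows that
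$$\frac{S([l,x])}{S([x,r])}=\frac{\int_l^x\sigma_J}{\int_x^r\sigma_J}, \tag{5}$$
*whatever the value of $f(x)$*. A candidate near the median of the secant hat thus yields two intervals with comparable secant areas. This is the property of $c=-1/2$ on which Theorem 1 rests.

**Lemma 6** *Let $c=-1/2$ and let $M\ge1$ be an integer. Let $Z_1,\dots,Z_\nu$ be bounded intervals with disjoint interiors, each inside some $I_i$, such that $f\le M\sigma_J$ on every interval $J\subseteq Z_j$. Let a fixed hat of area $A_0$ be given on the rest of the domain. Run rejection sampling with hat $M\sigma_J$ on each current interval $J$, starting from the $Z_j$ and splitting an interval at each rejected candidate that falls into it. Then the output has density $f/A$, and the expected number of candidates is at most*
$$A_0/A+25M^4\,(K(f)+\nu).$$

*Proof* Write $K=K(f)$. If $J'\subseteq J\subseteq Z_j$, then $\sigma_{J'}\le M\sigma_J$ on $J'$. Indeed, both sides are linear in the transformed scale, and the inequality holds at the endpoints. Hence subintervals $J'$ of $J$ with disjoint interiors satisfy
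$$\sum S(J')\le M\,S(J). \tag{6}$$
In particular, the total hat area $H_t$ in iteration $t$ is bounded. Given the past, that iteration accepts with probability $A/H_t$, and an accepted candidate has density $f/A$. So the algorithm stops almost surely and is exact.

For the analysis we also split at the accepted candidate. All intervals that occur then form a finite binary forest. Call an interval *large* if $S\ge A$, *small* if $S<A$, and *heavy* if $S\ge A/(3M)$.

*Step 1: Heavy intervals.* Take any family of heavy intervals with disjoint interiors. Within each $Z_j$, group them from left to right into blocks of $3M^2$. By (6), each complete block spans a large interval. There are at most $K$ complete and $\nu$ incomplete blocks. So the family has at most $3M^2(K+\nu)$ members.

*Step 2: Candidates in large intervals.* Let $b$ be their number. Call a split *balanced* if the ratio (5) lies in $[1/3,3]$. Given the past and the interval that contains the candidate, this has probability exactly $1/2$. So $\mathbb Eb$ is twice the expected number of balanced splits of large intervals.

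Large intervals without a large proper descendant have disjoint interiors, so there are at most $K$ of them. Suppose next that an interval with a large proper descendant is split in a balanced way. One child has $S\ge A/M$ by (6), and so both children are heavy.

A finite binary tree with $k\ge1$ nodes that have two heavy children contains $k+1$ heavy nodes, none of which is an ancestor of another. This follows by induction on the tree: combine the families from the two subtrees, and use a heavy child itself if its subtree has no such node.

By Step 1, there are therefore at most $K+3M^2(K+\nu)$ balanced splits of large intervals. Consequently
$$\mathbb Eb\le8M^2(K+\nu).$$

*Step 3: Other candidates.* Let $b_t\le b$ be the number of splits of large intervals before iteration $t$. From a current small interval, move upwards as long as the parent is small. We end at a small interval that is a root or the child of a large interval. There are at most $\nu+2b_t$ of these.

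By (6), the hat area over all current small intervals is thus at most $M^2A(\nu+2b_t)$. Given the past, iteration $t$ selects a small interval with probability at most $M^2(\nu+2b_t)A/H_t$. But $A/H_t$ is the conditional probability that this iteration is the last. The expected number of candidates in small intervals is therefore at most
$$M^2\,\mathbb E\sum_t(\nu+2b_t)\,\mathbf 1\{t\text{ is the last iteration}\}\le M^2(\nu+2\,\mathbb Eb).$$
In the same way, the expected number of candidates outside the $Z_j$ is $A_0/A$. Adding the three contributions proves the lemma. □

## 5 The Algorithms

Lemmas 5 and 6 combine into a generator that needs neither the inflection points nor any bound on the $B_i$.

**Algorithm 1** ($c=-1/2$)

**Input:** A density $f\in\mathcal M$, its derivative, and the partition.
**Output:** A variate with density $f/A$.

1. Compute $h_0$ and the intervals $Z_j$ of Lemma 5. These are the current intervals.
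2. Let $h=25\sigma_J$ on each current interval $J$, and $h=h_0$ elsewhere.
3. Draw $X$ with density proportional to $h$, and evaluate $f(X)$.
4. With probability $f(X)/h(X)$, return $X$.
5. If $X$ lies in a current interval, split that interval at $X$. Go to Step 2.

*Proof of Theorem 1* Part (d) and the lower bound in (a) were proved in Section 3.

For (b), evaluate $f$ at the $m+1$ partition points and apply Lemma 6 with $M=1$, $Z_j=I_j$ and $A_0=0$. The cost is at most $m+1+25(K(f)+m)$, and (1) gives the second inequality. This also proves the upper bound in (a) for $\mathcal C$.

By Lemmas 5 and 6, Algorithm 1 costs $O(L(f)+K(f)+m)$. Since $L(f)\ge m\log2$, inequality (1) yields (c).

For the upper bound in (a) on $\mathcal M$, fix $f$. A tailored generator stores the $O(m)$ points that certify the outcome of Lemma 5 for $f$. On any input it first checks the corresponding inequalities at these points. If they hold, it builds the hats from these evaluations and continues with Step 2. Otherwise it starts with Step 1. It is exact on $\mathcal M$ and costs $O(K(f)+m)$ on $f$. □

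The constants of Theorem 2 are attained by hats that remain fixed during sampling.

*Proof of the upper bounds in Theorem 2* Put $\varepsilon=2^{-\lceil\log_2B\rceil}$. On $[0,\varepsilon]$ we use the hat $f(0)$, whose area is at most $A$. For $c<0$ we find the point $p$ of Lemma 4 with $\log_2\Lambda+O(1)$ evaluations. We then evaluate $f$ at dyadic nodes, specified below, which include $\varepsilon$, $1$ and, for $c<0$, $p$.

Let $\varphi(x)=xf(x)$. Since $\varphi(x)\le2\int_{x/2}^xf$,
$$\sum_{x\le1\text{ dyadic}}\varphi(x)\le2A. \tag{7}$$
For adjacent nodes $l<r$, put $\Phi=\max\{\varphi(l),\varphi(r)\}$. Monotonicity gives $f\le\Phi/l$ on $[l,r]$. For $c<0$ let $a=-1/c$. Then $f=(v/x)^a$ and $v^a=x^{a-1}\varphi$. Together with (4), this gives the hats of Table 2.

**Table 2** Hats between adjacent nodes

| $c$ | Hat on $[l,r]$ | Bound on its area |
|---|---|---|
| $c\ge0$ | $\Phi/l$ | $\Phi\,r/l$ |
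| $-1<c<0$ | $4^a\Phi\min\{1/l,\ r^{a-1}x^{-a}\}$ | $4^a\Phi\,(r/l)^\kappa/\kappa$ |
| $c=-1$ | $4\Phi/x$ | $4\Phi\log(r/l)$ |
| $c<-1$ | $4^a\Phi\,l^{a-1}x^{-a}$ | $4^a\Phi\,(r/l)^\kappa/\kappa$ |

The bounds in the second and fourth rows are the integrals over $(0,\infty)$ and $(0,r)$, respectively.

(a) Let $R\ge2$ be a power of 2, and add all points $R^{-j}\in[\varepsilon,1]$ to the nodes. By (7) and Table 2, the rejection constant is $O(R^\kappa)$. The cost of $n$ variates is thus
$$\Lambda/\log R+O(\log\Lambda+nR^\kappa).$$
With $\omega=\Lambda/n$, choose $R^\kappa$ of order $\omega/\log^2\omega$. The cost becomes $(\kappa+o(1))\Lambda/\log\omega$.

(b) Here $v=\varphi$. Treat $[\varepsilon,p]$ and $[p,1]$ separately. Number the dyadic points of such an interval by $0,\dots,k$, with values $\varphi_0,\dots,\varphi_k$. For an integer $R\ge2$, take as nodes the indices $0$ and $k$, and the indices $d$ and $k-d$ for every $d\in\{1,R,R^2,\dots\}$ with $d\le k/2$.

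The index gaps next to $0$ and $k$ have length 1. Those next to $i\in\{d,k-d\}$ have length at most $2Rd$. By (4), either all $j\le i$ or all $j\ge i$ satisfy $\varphi_j\ge\varphi_i/4$. Hence
$$d\,\varphi_i\le8\sum_{d/2<j\le d}(\varphi_j+\varphi_{k-j}).$$
The ranges of summation are disjoint for different $d$. So (7) and Table 2 give a rejection constant $O(R)$. The total cost is
$$\log_2\Lambda+O\bigl(1+\log\Lambda/\log R+nR\bigr).$$
Taking $R=\lceil\sqrt{(\log\Lambda)/n}\,\rceil$ completes the proof. □

**Remark 2** These hats are valid for every nonincreasing $f\in\mathcal M$ on $[0,1]$. The assumption $f(0)\le BA$ is used only to bound the cost.

## 6 Applications

### 6.1 A Truncated Generalized Hyperbolic Distribution

The worst case occurs within the main example of [10]. For $\lambda=\beta=\mu=0$, the Generalized Hyperbolic density is proportional to
$$f(x)=e^{-\alpha q}/q,\qquad q=\sqrt{\delta^2+x^2}.$$

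**Corollary 1** *Let $-1/2\le c\le0$, $0<\alpha\le1/8$ and $0<\delta\le1$, and truncate $f$ to the single interval $[0,1]$. Then $f\in\mathcal M$, and as $\delta\to0$,*
$$Q^*(f)=(1+c+o(1))\,\frac{\log(1/\delta)}{\log\log(1/\delta)} .$$

*Proof* The density is decreasing. Put $z=\alpha q$, so that $z<0.2$. The sign of $\tilde f''$ is that of
$$(\log f)''+c\,\bigl((\log f)'\bigr)^2=\frac{1+z}{q^4}\bigl(x^2\chi(z)-\delta^2\bigr),\qquad\chi(z)=\frac1{1+z}+c(1+z).$$
Here $\chi>0.23$ and $\chi'\ge-1.5$. The derivative of $x^2\chi(z)$ with respect to $x$ is therefore at least $x(0.46-1.5z)$, which is positive for $x>0$. So there is at most one inflection point.

On $[\delta,1]$ we have $1/(2x)\le f(x)\le1/x$. Thus $\frac12\log(1/\delta)\le A\le1+\log(1/\delta)$, and $f\in\mathcal M(1/\delta)$ for small $\delta$. Theorem 2 and Remark 2 give the upper bound.

Secant areas are monotone and homogeneous in the endpoint values. Every $[\eta,R\eta]\subseteq[\delta,1]$ therefore has $S\ge W/2$, with $W$ as in (2). Apply Lemmas 1 and 2 with the values of $\eta$, $R$ and $N$ from Section 3.2, taking $B=1/\delta$ and $n=1$. □

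### 6.2 Arc-Mean Splitting

The arc-mean of $[l,r]$ is $\tan\bigl(\frac12(\arctan l+\arctan r)\bigr)$. It is recommended in [10] in preference to the rejected point. On convex intervals, however, the rejected point can be exponentially better.

Let $c=-1/2$ and $f=(x+\delta)^{-3/2}$ on $[0,1]$, with $\delta\le1/3$. Then $f\in\mathcal C$ and $\delta^{-1/2}\le A\le2\delta^{-1/2}$. In the coordinate $1+x/\delta$, an interval $[l,r]$ has
$$S=\delta^{-1/2}(r-l)(lr)^{-3/4}.$$
So $S\ge A$ forces $r\ge\max\{2,l^3\}$. Hence $K(f)=O(\log\log(1/\delta))$ as $\delta\to0$, and by Theorem 1(b) plain ARS costs $O(\log\log(1/\delta))$.

Suppose instead that we start from $[0,1]$ and split only at arc-means. After $k$ splits, the first interval $[0,b]$ has $b\ge2^{-k-1}$. A hat on it that is linear in the transformed scale lies above the secant. The rejection constant is therefore at least $\frac14(2^{k+1}\delta)^{-1/4}$.

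Reaching a rejection constant $\rho$ thus takes at least $\log_2(1/\delta)-4\log_2\rho-9$ splits. If one split is made after each rejection, summing the acceptance probabilities shows that the expected number of candidates is at least $\log_2(1/\delta)-O(1)$.

### 6.3 The Logarithmic Transformation

The optimality of plain ARS in Theorem 1(b) does not extend to $c=0$. Let $f=\max\{e^{-Bx},1/B\}$ on $[0,1]$, which is log-convex with $A\le2/B$. The secants with nodes $0$, $\Lambda/B$ and $1$ reproduce $f$. Hence $Q^*(f)\le4$ in $\mathcal C$.

Now run ARS, and let $[0,b]$ be its first interval. For large $B$, and as long as $b\ge B^{-1/2}$, the hat there is $e^{-\Lambda x/b}$, with area at least $b/(2\Lambda)$. An iteration then accepts with probability at most $4\Lambda B^{-1/2}$. It reduces $b$ by a factor exceeding $\Lambda^3$ with probability at most $2\Lambda^{-2}$.

With probability $1-o(1)$, neither happens in the first $\lfloor\Lambda/(6\log\Lambda)\rfloor$ iterations. So ARS costs at least $(\frac16-o(1))\log B/\log\log B$ on this density.

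## 7 Conclusions

For positive, piecewise monotone densities and $c=-1/2$, the number $K(f)$ determines the cost of one exact variate up to a constant factor and a constant per interval. One algorithm attains this order on all such densities, apart from a doubly logarithmic search that cannot be avoided. In the worst case on $\mathcal M(B)$, one variate costs asymptotically $\kappa\log B/\log\log B$ evaluations for $c\ne-1$ and $\log_2\log B$ for $c=-1$. Neither higher derivatives nor methods other than rejection can improve these bounds.

We have not optimized the constants of Algorithm 1, which are far too large for practical use. The plain ARS of Theorem 1(b) can be used as it stands. We do not treat the search for unknown modes, and we do not know whether some other generator satisfies an analogue of Theorem 1(b) for $c=0$.
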